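# Exact Global Minimization of Segmentation Models with Any Number of Regions: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when a segmentation model with finitely many regions is solved exactly by its local convex relaxation. Boundaries are weighted by an arbitrary rational metric on the labels. The data terms come from an arbitrary family of rational cost functions in which every label is the unique best choice for some member. We give explicit linear inequalities on the data term which, together with a geometric property of the metric, are necessary and sufficient for exactness. The condition is the same on graphs and, with Euclidean perimeter, on Lipschitz domains. For four regions described by two level set functions it reduces to the sufficient condition of Bae and Tai. If it fails, minimization is NP-hard on planar four-neighbor grids with nonnegative edge weights, and the continuous relaxation has a gap on some planar domain. On general hypergraphs the classification extends to finite cost terms of any order, provided a smoothness term is present.

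## 1 Introduction

Variational image segmentation assigns a label to each point of an image by minimizing a data term plus a weighted length of the region boundaries. With two regions a global minimizer is given by a graph cut [10], or by thresholding the solution of a convex problem [5]. With three or more regions and equal boundary weights, which is the Potts model, the problem is NP-hard.

Exact minimization can be recovered by changing the boundary weights. If the labels are placed on a line, every data term can be handled [12, 17], but some boundaries are counted $n-1$ times when there are $n$ regions. Bae and Tai [2] found that the data term can be traded against the regularizer. The four-region model of Vese and Chan [21] counts no boundary more than twice, and it has an exact convex formulation whenever

$$f_2+f_3\le f_1+f_4 \tag{1}$$

holds at every point, where $f_i$ is the cost of region $i$. They left open a framework for an arbitrary number of regions.

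This raises a general question. For which pairs of a regularizer and a family of data terms is exact global minimization possible?

### 1.1 Contributions

We answer this question for metric boundary weights, assuming that each label is the unique minimizer of some allowed data term.

Section 3 states the generalization of (1) and the main result, Theorem 1. Sections 4 and 5 show that the condition makes the standard convex relaxations exact, both on graphs and in the rotationally invariant continuous setting. Section 6 proves the converse. Every violation produces a frustrated cycle of two-label choices, and such a cycle gives planar NP-hardness and a gap in both relaxations.

Section 7 applies the result to Chan-Vese data terms with fixed, distinct constants. For gray images the level set model is NP-hard as soon as it has three level set functions, so the result of [2] does not extend to eight regions in that form. A different regularizer is exactly solvable for any $n$ and counts no boundary more than $2\log_2 n$ times, provided the exponent of the data term is large enough. This order of growth is optimal.

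Section 8 treats non-metric and higher order terms.

## 2 Segmentation models and their relaxations

### 2.1 The models

Let $X$ be a set of $n$ labels and $d$ a rational metric on $X$. A labeling $\ell:\Omega\to X$ of a bounded Lipschitz domain $\Omega\subset\mathbb R^N$ has regions $\Omega_a=\{\ell=a\}$ and energy

$$E(\ell)=\int_\Omega f(x,\ell(x))\,dx+P(\ell),\qquad P(\ell)=\sum_{\{a,b\}}d(a,b)\,\mathcal H^{N-1}(\Omega\cap\partial^*\Omega_a\cap\partial^*\Omega_b). \tag{2}$$

The regularization parameter is absorbed in $f$. On a graph with weights $w_{pq}\ge0$, the discrete model is

$$E(\ell)=\sum_p f_p(\ell_p)+\sum_{pq}w_{pq}\,d(\ell_p,\ell_q). \tag{3}$$

The allowed data terms form a set $\mathcal F$ of functions $X\to\mathbb Q$, and $\mathcal F^+$ is the convex cone they generate. We assume:

**(A)** Every label is the unique minimizer of some $f\in\mathcal F$.

Let $\Delta$ be the simplex of probability vectors on $X$. For $z\in\mathbb R^X$ with sum zero, put

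$$\|z\|=\max\Big\{\sum_a z_a\varphi_a:\ |\varphi_a-\varphi_b|\le d(a,b)\Big\}.$$

Thus $\|\mu-\mu'\|$ is the optimal transport cost between $\mu,\mu'\in\Delta$. The linear programming relaxation of (3) is

$$\min_{\mu_p\in\Delta}\ \sum_p\langle f_p,\mu_p\rangle+\sum_{pq}w_{pq}\|\mu_p-\mu_q\|. \tag{4}$$

The relaxation of (2) due to Chambolle, Cremers and Pock [4] is

$$\min_{\mu:\Omega\to\Delta}\ \int_\Omega\langle f,\mu\rangle\,dx+\Psi(\mu),\qquad \Psi(\mu)=\sup_q\sum_a\int_\Omega\mu_a\operatorname{div}q_a\,dx, \tag{5}$$

where $q_a\in C_c^1(\Omega;\mathbb R^N)$ and $|q_a-q_b|\le d(a,b)$. On labelings $\Psi=P$. Both (2) and (5) have minimizers by compactness in $BV$. A relaxation is *exact* if its minimum equals that of the original problem.

### 2.2 Related work on global optimization

Three kinds of data families have explicit classifications.

- The case where all data terms are allowed is covered by Kolmogorov and Živný [15].
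- If the data terms are the distances $d(z,\cdot)$, then (3) is the minimum 0-extension problem. Karzanov [13] proved it NP-hard unless $d$ is orientable modular, and Hirai [11] proved it tractable in that case.
- Dvořák and Kolmogorov [7] also allowed distances to prescribed two-element sets.

The inequality that we use is Hirai's submodularity on modular semilattices, imposed on all principal filters and ideals. It corresponds to the widest notion of L-convexity in [7]. Polynomial solvability under this inequality is therefore due to [11, 7]. We include a short proof, because we need exactness of the relaxations. The main new statement is that **no other data terms are tractable**, unless P = NP.

Thapper and Živný [19] proved that every finite-valued constraint language is either solved by linear programming or NP-hard. Their criterion is the existence of a suitable distribution on binary operations, and it does not describe the solvable cost functions. Their reductions are also not planar; see [8] for partial planar classifications. We use their theorem in Section 4.

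Signed graphs of label pairs appear in [15, 7], frustrated cycles in multi-region segmentation in [6], and randomized rounding of continuous relaxations in [16].

## 3 The condition on the data term

### 3.1 Modular metrics and heights

The *interval* between two labels is $[a,b]=\{v:d(a,v)+d(v,b)=d(a,b)\}$. Its points other than $a,b$ are *interior*. A pair $a\ne b$ without interior points is an *edge*. A sequence of distinct points is *geodesic* if its consecutive distances add up to the distance between its ends.

A *median* of $a,b,c$ is a point of $[a,b]\cap[b,c]\cap[a,c]$. The metric is *modular* if every triple has a median.

A cyclic quadruple $(a,p,b,q)$ is a *rectangle* if $p,q\in[a,b]$ and $a,b\in[p,q]$. Adding the defining equations shows that opposite sides have equal length. A *square* is a rectangle whose sides are edges.

A *height* is a function $h:X\to\mathbb R$ such that

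$$|h(a)-h(b)|=d(a,b)\ \text{ on edges},\qquad h(a)+h(b)=h(p)+h(q)\ \text{ on rectangles}.$$

It is 1-Lipschitz, and it defines a partial order: $a\preceq b$ if $h(b)-h(a)=d(a,b)$. In that case $a\preceq v\preceq b$ holds exactly for $v\in[a,b]$. We call a pair *bounded* if it has a common lower bound or a common upper bound.

The following facts are standard in the theory of modular spaces [3, 11].

**Lemma 1** *Let $d$ be modular.*

*(i) Let $u,v\in[a,b]$, and let $m,m'$ be medians of $(a,u,v)$ and $(b,u,v)$. Then $m,m'\in[a,b]$, the quadruple $(u,m,v,m')$ is a rectangle, and $d(a,m)+d(a,m')=d(a,u)+d(a,v)$.*

*(ii) If a side of a rectangle has an interior point, then this point and an interior point of the opposite side split the rectangle into two rectangles.*

*(iii) Given a height, if $a,b$ have a common lower bound, then $[a,b]$ has a least element.*

*Proof* (i) The points $a,m,u,m',b$ lie in this order on a geodesic, and so do $a,m,v,m',b$. Also $m,m'\in[u,v]$. This gives the rectangle. The identity follows from $d(m,u)=d(v,m')$.

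(ii) Let $(a,p,b,q)$ have sides $\alpha=d(a,p)$ and $\gamma=d(a,q)$. Let $a'\in[a,p]$ with $d(a,a')=s$. Then $d(a',q)=s+\gamma$ and $d(a',b)=\alpha-s+\gamma$. A median $q'$ of $(a',q,b)$ therefore has $d(q,q')=s$ and $d(a',q')=\gamma$. Since $q'\in[q,b]$, we also have $d(a,q')=\gamma+s$ and $d(p,q')=\gamma+\alpha-s$. So $(a,a',q',q)$ and $(a',p,b,q')$ are rectangles.

(iii) Let $w$ be a median of $a$, $b$ and a common lower bound. Then $w\preceq a,b$. For $v\in[a,b]$, apply (i) to $w,v$. Since $m\in[w,a]$ and $m'\in[w,b]$, we have $w\preceq m,m'$. Hence $h(v)-h(w)=d(w,m)+d(w,m')=d(w,v)$. ∎

### 3.2 Statement of the main result

Let $d$ be modular with height $h$. For $-1<\lambda<1$ define

$$a\vee_\lambda b=\arg\max_{v\in[a,b]}\big(h(v)-\lambda d(a,v)\big),\qquad a\wedge_\lambda b=\arg\max_{v\in[a,b]}\big(-h(v)-\lambda d(a,v)\big).$$

By Lemma 2 below, the maximizers are unique for all but finitely many $\lambda$. We call $f:X\to\mathbb R$ *$h$-submodular* if

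$$\frac12\int_{-1}^1\big[f(a\vee_\lambda b)+f(a\wedge_\lambda b)\big]\,d\lambda\ \le\ f(a)+f(b)\qquad\text{for every bounded pair }a,b. \tag{6}$$

These are fewer than $n^2$ linear inequalities with rational coefficients. They are trivial for comparable pairs.

If $[a,b]$ has a least element $w$, then $a\wedge_\lambda b=w$ for all $\lambda$. Likewise a greatest element equals $a\vee_\lambda b$. When both exist, (6) is ordinary submodularity, as in (1). When $[a,b]$ is a path that descends to $w$ and then ascends, (6) reads

$$d(a,b)f(w)\le d(w,b)f(a)+d(a,w)f(b). \tag{7}$$

There is a second criterion that involves no geometry. Let $\mathcal K$ consist of the nonnegative rational combinations of members of $\mathcal F$ and of the functions $d(z,\cdot)$, $z\in X$. A pair $a\neq b$ is *exposed* if $\{a,b\}$ is the set of minimizers of some $F\in\mathcal K$. Two ordered exposed pairs $(a,b)$ and $(a',b')$ are *coupled* if

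$$d(a,a')+d(b,b')<d(a,b')+d(b,a'). \tag{8}$$

The model is *frustrated* if a sequence of couplings leads from some $(a,b)$ to $(b,a)$. For finite $\mathcal F$ this can be decided in polynomial time, by one linear program per pair followed by a graph search.

**Theorem 1** *Let $d$ be a rational metric on a finite set, and let $\mathcal F$ be a set of rational data terms satisfying (A). The following are equivalent.*

*(a) The metric is modular and has a height $h$ for which every $f\in\mathcal F$ is $h$-submodular.*

*(b) The model is not frustrated.*

*(c) The relaxation (4) is exact on every weighted graph, for all $f_p\in\mathcal F^+$.*

*(d) The relaxation (5) is exact on every bounded Lipschitz domain in every dimension, for all integrable $f$ with $f(x,\cdot)\in\mathcal F^+$.*

*If these hold, (3) can be minimized in polynomial time. Otherwise, minimizing (3) is NP-hard on two-dimensional four-neighbor grids with weights $w_{pq}\ge0$ and every $f_p$ in a fixed finite subset of $\mathcal F$.*

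Sections 4 and 5 derive (c), (d) and the algorithm from (a). Section 6.1 shows that (b) implies (a). Section 6.2 shows that a frustrated model is NP-hard and violates both (c) and (d).

## 4 Global minimization in the discrete setting

In this section $d$ is modular with height $h$. The product $X^r$, with distances and heights summed over coordinates, is again a modular space with a height. Its order and its operations act coordinatewise. Hence sums of $h$-submodular terms are $h$-submodular, even if some arguments are repeated or fixed to constants.

### 4.1 The regularization term

Defining the operations on all pairs, bounded or not, lets us treat $d$ by moving one argument along one edge at a time.

**Lemma 2** *For all but finitely many $\lambda$, the point $a\vee_\lambda b$ is unique. As $\lambda$ decreases, it moves along a geodesic from $a$ to $b$. Moreover,*

$$\frac12\int_{-1}^1d(a,a\vee_\lambda b)\,d\lambda=\frac{d(a,b)+h(b)-h(a)}2. \tag{9}$$

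*The same holds for $\wedge_\lambda$, with $-h$ in place of $h$. The function $d$ is $h$-submodular on $X^2$.*

*Proof* We use an exchange argument in the manner of Topkis [20]. Put $t=d(a,\cdot)$. Exclude the finitely many $\lambda$ for which two points with different $t$ have the same value of $h-\lambda t$.

Let $b\in[a,b']$ and $\lambda'\le\lambda$. Let $u$ maximize $h-\lambda t$ on $[a,b]$, and let $u'$ maximize $h-\lambda't$ on $[a,b']$. We claim that

$$u\in[a,u']. \tag{10}$$

Apply Lemma 1(i) to $u,u'\in[a,b']$. Then $m\in[a,u]\subset[a,b]$, and

$$0\le(h-\lambda t)(u)-(h-\lambda t)(m)\le(h-\lambda't)(u)-(h-\lambda't)(m)=(h-\lambda't)(m')-(h-\lambda't)(u')\le0.$$

So $m$ is also a maximizer for $\lambda$. This forces $t(m)=t(u)$, hence $m=u$, which proves (10). Taking $b'=b$ gives uniqueness and monotonicity.

The function $\lambda\mapsto\max_{[a,b]}(h-\lambda t)$ has derivative $-t(a\vee_\lambda b)$. It equals $h(a)$ at $\lambda=1$ and $h(b)+d(a,b)$ at $\lambda=-1$. This gives (9).

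If $b\in[a,b']$, then (10) gives $d(a\vee_\lambda b,a\vee_\lambda b')=t(a\vee_\lambda b')-t(a\vee_\lambda b)$, and likewise for $\wedge_\lambda$. By (9),

$$\frac12\int_{-1}^1\big[d(a\vee_\lambda b,a\vee_\lambda b')+d(a\wedge_\lambda b,a\wedge_\lambda b')\big]d\lambda=d(a,b')-d(a,b)=d(b,b').$$

This covers every edge $bb'$, because a median of $(a,b,b')$ is $b$ or $b'$. Since $a\vee_\lambda b=b\vee_{-\lambda}a$, the same holds when the first argument moves along an edge. Now move $a$ to $a'$ and $b$ to $b'$ along geodesic paths of edges. The triangle inequality gives

$$\frac12\int_{-1}^1\big[d(a\vee_\lambda b,a'\vee_\lambda b')+d(a\wedge_\lambda b,a'\wedge_\lambda b')\big]d\lambda\le d(a,a')+d(b,b').\qquad∎$$

### 4.2 Minimizers are connected

The *chord* of a function $F$ on $[a,b]$ is the affine function of $d(a,\cdot)$ that agrees with $F$ at $a$ and $b$. A *zigzag* is a sequence in which consecutive points are comparable. The next argument follows Hirai's proof of his optimality criterion [11].

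**Lemma 3** *Any two minimizers of an $h$-submodular function $F$ on $X^r$ are joined by a zigzag of minimizers.*

*Proof* Let $a,b$ be bounded and incomparable. By (9), the chord satisfies (6) with equality. The least or greatest element of $[a,b]$ is interior and occurs on the left of (6). So some interior point $v$ has $F(v)$ at most the value of the chord. By Lemma 1(iii) or its dual, the pairs $a,v$ and $v,b$ are bounded.

Induction on $d(a,b)$ now gives the following. If $a,b$ are bounded, $F(a)<\alpha$ and $F(b)\le\alpha$, then they are joined by a zigzag whose intermediate points have $F<\alpha$.

Join two minimizers by any zigzag, for instance a path of edges. Suppose that the largest value $\alpha$ on it exceeds $\min F$. The two neighbors of the first point of value $\alpha$ form a bounded pair, so this point can be replaced by points of smaller value. Repeating this removes all points of value $\alpha$. Since $F$ takes finitely many values, we end with a zigzag of minimizers. ∎

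### 4.3 Rounding

We use the following result of Thapper and Živný [19]. The passage from two arguments to $m$ arguments is due to Kolmogorov, Thapper and Živný [14].

> Let $\Gamma$ be a finite set of rational cost functions on powers of $X$, such that each label is the unique minimizer of a unary member. Then one of the following holds.
>
> 1. For some $a\ne b$, there is a sum of members of $\Gamma$, possibly with some arguments fixed, whose minimizers project on two variables to exactly $\{(a,b),(b,a)\}$.
> 2. For every $m$ there is a random map $g:X^m\to X$, invariant under permutations of its arguments, such that $\mathbb E\,F(g(z^1,\dots,z^m))\le\frac1m\sum_iF(z^i)$ for all $F\in\Gamma$ and all tuples $z^i$. Here $g$ acts coordinatewise.

**Proposition 1** *There is a random map $R$ from the rational points of $\Delta$ to $X$ such that, for all rational $\mu,\mu'$ and all $h$-submodular $f:X\to\mathbb R$,*

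$$\mathbb E\,f(R\mu)\le\langle f,\mu\rangle,\qquad \mathbb E\,d(R\mu,R\mu')\le\|\mu-\mu'\|. \tag{11}$$

*Proof* The $h$-submodular functions on $X$ form a rational polyhedral cone. Let $\Gamma$ consist of finitely many rational generators of this cone, the metric $d$, and the functions $d(z,\cdot)$. By Lemma 2 all are $h$-submodular.

Under alternative 1, Lemma 3 would give comparable minimizers projecting to $(a,b)$ and $(b,a)$. Then $a\preceq b\preceq a$, which is impossible. So alternative 2 holds.

If $m\mu$ is integral, let $R_m\mu$ be the value of $g$ on a list containing each label $a$ exactly $m\mu_a$ times. Two such vectors have an optimal transport plan with entries in $\frac1m\mathbb Z$. Ordering their lists according to this plan proves (11) for $R_m$.

Extend $R_m$ arbitrarily to the other rational points. Along $m=j!$, take a weak limit point of the laws of $R_m$ on the compact space $X^{\Delta\cap\mathbb Q^X}$. Each inequality in (11) involves at most two coordinates, so it passes to the limit. ∎

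Applying $R$ at every vertex to a rational optimal solution of (4) gives a labeling whose expected energy is at most the relaxed minimum. This proves (c).

The choice $f=d(a,\cdot)$ in (11) shows that $R\delta_a=a$. So (4) remains exact when some labels are prescribed. Fixing the vertices one at a time, each to a label that preserves the optimal value, yields a global minimizer in polynomial time.

## 5 Exact convex formulation in the continuous setting

The same map $R$ takes the place of thresholding.

**Theorem 2** *Let $d$ be a rational modular metric with height $h$. Let $f$ be integrable, with $f(x,\cdot)$ $h$-submodular for almost every $x$. Then (5) is exact. For each minimizer $\mu$ of (5), the random labeling $R\circ\mu$, defined by the limit below, is almost surely a global minimizer of (2).*

*Proof* Approximate $\mu$ uniformly by simple functions $\mu_j$ with rational values in $\Delta$. By (11), the labelings $R\circ\mu_j$ form a Cauchy sequence in $L^1$ of the product of $\Omega$ and the probability space. Their limit $\ell$ satisfies

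$$\mathbb E\int_\Omega f(x,\ell(x))\,dx\le\int_\Omega\langle f,\mu\rangle\,dx. \tag{12}$$

Let $\sigma$ be the uniform measure on the unit sphere, normalized by $\int|e\cdot\xi|\,d\sigma(\xi)=1$ for unit vectors $e$. For open $\Omega'\Subset\Omega$ and small $t>0$, put

$$N_t(\mu)=\frac1t\int\!\!\int_{\Omega'}\|\mu(x+t\xi)-\mu(x)\|\,dx\,d\sigma(\xi).$$

We identify labels with the vertices of $\Delta$. Then (11) gives $\mathbb E\,N_t(\ell)\le N_t(\mu)$.

We claim that $N_t(\mu)\le\Psi(\mu)$. Let $A=(A_a)$ be vectors in $\mathbb R^N$ with sum zero. For each $\xi$, choose measurably a 1-Lipschitz $\varphi(\xi)$ that attains $\|A\xi\|$ and vanishes at a fixed label. The vectors $q_a=\int\varphi_a(\xi)\,\xi\,d\sigma$ satisfy $|q_a-q_b|\le d(a,b)$. Hence

$$\int\|A\xi\|\,d\sigma\le\psi(A):=\max\Big\{\sum_aA_a\cdot q_a:\ |q_a-q_b|\le d(a,b)\Big\}.$$

Let $\mu_\varepsilon$ be a mollification of $\mu$, and let $\Omega''$ be the $t$-neighborhood of $\Omega'$. Integration along segments gives $N_t(\mu_\varepsilon)\le\int_{\Omega''}\psi(D\mu_\varepsilon)$. The last integral is at most $\Psi(\mu)$, since mollification preserves the constraints on $q$. Letting $\varepsilon\to0$ proves the claim.

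Difference quotients of $\ell$ converge in distributions to $D_\xi\ell$. Suppose that $\liminf_jN_{1/j}(\ell)$ is finite. By Fatou's lemma and lower semicontinuity of total variation, the regions then have finite perimeter in $\Omega'$, and

$$\liminf_jN_{1/j}(\ell)\ge\int\sum_{\{a,b\}}d(a,b)\int_{\Omega'\cap\partial^*\Omega_a\cap\partial^*\Omega_b}|\mathbf n\cdot\xi|\,d\mathcal H^{N-1}\,d\sigma(\xi).$$

Here $\mathbf n$ is the normal to the interface; see [1] for the structure of $D\ell$. The right side is the part of $P(\ell)$ inside $\Omega'$.

Apply Fatou's lemma again and let $\Omega'$ exhaust $\Omega$. This gives $\mathbb E\,P(\ell)\le\Psi(\mu)$. With (12), the expectation of $E(\ell)$ is at most the minimum of (5), which is at most $\min E$. So $E(\ell)=\min E$ almost surely. ∎

## 6 Data terms that violate the condition

### 6.1 An unfrustrated model satisfies the condition

We will repeatedly use one observation.

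**(E)** If $F\in\mathcal K$ lies strictly above its chord at every interior point of $[a,b]$, then $\{a,b\}$ is exposed.

To see this, add a multiple of $d(a,\cdot)$ or $d(b,\cdot)$ so that $F(a)=F(b)$. Then add a large multiple of $d(a,\cdot)+d(b,\cdot)$. In particular, every edge is exposed.

**Lemma 4** *If the model is not frustrated, then $d$ is modular and has a height for which every exposed pair is comparable.*

*Proof* *Modularity.* We adapt the argument of Karzanov [13]. Suppose that some triple has no median, and choose one, $(a,b,c)$, of least perimeter. Its triangle inequalities are strict.

We have $[a,b]\cap[a,c]=\{a\}$. Otherwise another common point $a'$ would give a triple $(a',b,c)$ of smaller perimeter, whose median would be a median of $(a,b,c)$.

Let $v$ be interior to $[a,b]$. Either $d(c,v)=d(c,b)+d(b,v)$, or $(a,v,c)$ has smaller perimeter. In the second case it has a median, which must be $a$, so $d(c,v)=d(c,a)+d(a,v)$. The chord of $d(c,\cdot)$ on $[a,b]$ has slope of absolute value less than one. In both cases, therefore, $d(c,v)$ lies strictly above it.

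By (E) and symmetry, all three pairs are exposed. Consecutive members of $(a,b),(a,c),(b,c),(b,a)$ are coupled, so the model is frustrated. This is a contradiction.

*Orientation.* Coupling generates an equivalence relation on ordered exposed pairs. Reversal permutes the classes and fixes none. Choose one class from each two that are reverses of each other, and write $a\to b$ for the pairs in the chosen classes.

For an edge $a\to b$, put $\eta(a,b)=d(a,b)=-\eta(b,a)$. In a square $(a,p,b,q)$, the pairs $(p,a)$ and $(b,q)$ are coupled, and so are $(p,b)$ and $(a,q)$. Thus $\eta$ sums to zero around every square.

*The height.* Fix a label $z$. Let $h(v)$ be the sum of $\eta$ along a geodesic path of edges from $z$ to $v$. We show by induction on $d(z,v)$ that the path does not matter.

Suppose two paths arrive through different edges $av$ and $bv$. The median of $(a,v,b)$ is $v$, so $v\in[a,b]$. If $m$ is a median of $(z,a,b)$, then $(a,m,b,v)$ is a rectangle. By Lemma 1(ii) it is a square. By induction we may route both paths through $m$, and then their sums agree.

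Every edge lies on a geodesic from $z$, so $h(b)-h(a)=\eta(a,b)$ on all edges. Hence $h$ is additive on squares. By Lemma 1(ii) it is additive on all rectangles.

Finally, let $a\to b$ be any exposed pair. It is coupled to each edge of a geodesic path from $a$ to $b$, taken in the direction of the path. All these edges point forward, so $a\preceq b$. ∎

By (E) and Lemma 4, every $F\in\mathcal K$ has the following property.

**(C)** If $a,b$ are incomparable, then $F$ is at most its chord at some interior point of $[a,b]$.

Property (C) does not say where that point is. The next lemma turns it into the specific inequality (6), and so completes the proof that (b) implies (a).

**Lemma 5** *Consider a finite modular space with a rational metric and a height. Let $\mathcal K$ be a set of rational functions on it that contains all $d(z,\cdot)$ and is closed under nonnegative rational combinations. If every member satisfies (C), then every member is $h$-submodular.*

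*Proof* Fix $F\in\mathcal K$.

*Step 1: rectangles.* We show that

$$F(p)+F(q)\le F(a)+F(b) \tag{13}$$

for every rectangle $(a,p,b,q)$ with $p\preceq a,b\preceq q$. The splitting in Lemma 1(ii) produces rectangles of the same kind, and their inequalities add up. So it suffices to treat squares.

For such a square, $[a,b]=\{a,b,p,q\}$. Indeed, let $v$ be a further point of $[a,b]$. A median of $(v,p,a)$ is $p$ or $a$. It cannot be $p$, since then $v\in[p,b]$. Thus $a\in[p,v]$, and likewise $b\in[p,v]$. So $(a,p,b,v)$ is a rectangle and $h(v)=h(q)$. Exchanging $p$ and $q$ gives $h(v)=h(p)$, a contradiction.

Now restrict to the four corners. Up to constants, the nonnegative combinations of the distances from the corners are exactly the functions with equality in (13). If (13) failed, we could add such a combination to obtain $F(a)=F(b)<F(p)=F(q)$. Since $a,b$ are incomparable, this contradicts (C).

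*Step 2: reformulation.* By the symmetry $h\mapsto-h$, it suffices to prove (6) for incomparable $a,b$ whose interval has a least element $w$. Put $t=d(a,\cdot)$.

For a geodesic sequence $\gamma$ from $a$ to $b$, let $h_\gamma$ and $F_\gamma$ be the piecewise linear interpolants of $h$ and $F$ along $\gamma$, as functions of $t$. Define

$$S(\gamma)=\int h_\gamma'\,F_\gamma'\,dt.$$

By Lemma 2, the points $a\vee_\lambda b$, together with $a$ and $b$, form a geodesic sequence $\gamma^*=(u_0,\dots,u_r)$. Its interpolant $h_{\gamma^*}$ is the least concave majorant of the points $(t(v),h(v))$, $v\in[a,b]$.

Let $s_1>\dots>s_r$ be its slopes, and put $s_0=1$ and $s_{r+1}=-1$. Then $a\vee_\lambda b=u_i$ for $s_{i+1}<\lambda<s_i$. Summation by parts gives

$$\int_{-1}^1F(a\vee_\lambda b)\,d\lambda=F(a)+F(b)+S(\gamma^*).$$

Since $S(a,w,b)=F(a)+F(b)-2F(w)$, inequality (6) is equivalent to

$$S(\gamma^*)\le S(a,w,b). \tag{14}$$

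*Step 3: refining to a zigzag.* For each $i$, choose a geodesic sequence from $u_{i-1}$ to $u_i$ that minimizes the integral of the interpolant of $F$. Among these, take one with the most points.

Its interpolant is convex, since otherwise deleting a point would lower the integral. Its consecutive points are comparable, since otherwise (C) would let us insert a point without raising the integral.

Concatenate these sequences into a geodesic zigzag $\gamma$. On each interval $[t(u_{i-1}),t(u_i)]$, the function $h_{\gamma^*}-h_\gamma$ is nonnegative and vanishes at both ends. Therefore, on this interval,

$$\int(h_{\gamma^*}'-h_\gamma')F_\gamma'\,dt=-\int(h_{\gamma^*}-h_\gamma)\,dF_\gamma'\le0.$$

Also $h_{\gamma^*}'$ is constant there, so $\int h_{\gamma^*}'F_\gamma'=\int h_{\gamma^*}'F_{\gamma^*}'$. Summing over $i$ gives $S(\gamma^*)\le S(\gamma)$.

*Step 4: lowering the peaks.* Merge consecutive steps of $\gamma$ that go in the same direction. This does not change $S$.

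Suppose that three consecutive points form a peak $v\prec q\succ v'$. Since $w\preceq v,v'$, the interval $[v,v']$ has a least element $p$, and $(v,p,v',q)$ is a rectangle. Replacing $q$ by $p$ gives a geodesic zigzag with one peak fewer. It changes $S$ by

$$2\big(F(v)+F(v')-F(p)-F(q)\big),$$

which is nonnegative by (13).

We repeat the merging and replacement until the sequence is $(a,w',b)$ with $w'\preceq a,b$. Both $w$ and $w'$ have height $\frac12(h(a)+h(b)-d(a,b))$, and $w\preceq w'$. So $w'=w$, and (14) follows. ∎

### 6.2 Consequences of frustration

Let $\pi_0=(a,b),\pi_1,\dots,\pi_l=(b,a)$ be a sequence of couplings. Each pair is coupled to itself, so we may assume $l\ge3$.

Take variables $z_0,\dots,z_l$, and confine $z_i$ to $\pi_i$ by a large multiple of a function that exposes it. Let $\epsilon_i\in\{0,1\}$ record which member of $\pi_i$ is chosen. Any function of $\epsilon_i$ is, up to a constant, a nonnegative multiple of the distance from one of the two members. By (8), a positive multiple of $d(z_i,z_{i+1})$ plus such unary terms equals $|\epsilon_i-\epsilon_{i+1}|$, up to a constant.

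A unary term $d(z,\cdot)$ is realized by an edge to a pendant variable. By (A), a large multiple of a data term holds that variable at $z$. So the construction uses only $d$ and $\mathcal F^+$. We ignore additive constants from now on.

**A gap in (4).** Identify $z_0$ with $z_l$. Then $\epsilon_l=1-\epsilon_0$, so every labeling costs at least 1. The uniform distributions on the pairs have relaxed cost at most 0. This gives a planar instance whose discrete minimum $M$ exceeds its relaxed minimum $M'$. Hence (c) fails.

**A gap in (5).** Draw this instance in the plane with straight edges. Put a small disc $B_p$ of radius $\rho$ around each vertex, and a strip of width $\delta w_{pq}$ along each edge. For small $\delta$, their union $\Omega$ is a Lipschitz domain. Use the data term $\delta f_p/|B_p|$ on $B_p$, and zero elsewhere.

Extend an optimal solution of (4) to a piecewise constant field that jumps across the middle of each strip. This shows that the minimum of (5) is at most $\delta M'$.

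Let $\ell$ minimize (2). Comparison with a constant labeling gives $P(\ell)=O(\delta)$. By the relative isoperimetric inequality, $\ell$ equals a single label $a_p$ on $B_p$ outside a set of area $O(\delta^2)$.

Truncate each strip at distance $\rho/2$ from its two vertices. The resulting rectangles are disjoint. Each lengthwise segment of the rectangle for $pq$ has length at least $\rho/4$ inside both discs. So, apart from a set of transverse measure $O(\delta^2)$, these segments meet both labels $a_p$ and $a_q$ in positive length. Slicing and the triangle inequality give

$$P(\ell)\ge\delta\sum_{pq}w_{pq}d(a_p,a_q)-O(\delta^2).$$

Hence $E(\ell)\ge\delta M-O(\delta^2)>\delta M'$ for small $\delta$, and (d) fails.

**NP-hardness.** Now keep the path open. Minimizing over its inner variables gives cost 1 if $z_0=z_l$, and cost 0 otherwise.

The independence number of a planar graph is NP-hard to compute [9]. It is minus the minimum over $s\in\{0,1\}^V$ of

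$$2\sum_{pq}s_ps_q-\sum_ps_p,\qquad\text{where}\quad 2s_ps_q=\mathbf 1[s_p=s_q]+s_p+s_q-1.$$

Replacing each edge by our path therefore gives a planar instance of (3) that encodes this number. After clearing a fixed denominator, its coefficients are polynomially bounded integers. Only finitely many members of $\mathcal F$ occur.

It remains to pass to a grid with one member of $\mathcal F$ at each pixel. To *tie* two variables means to join them by an edge heavy enough to force equal labels. Move each data term, counted with multiplicity, to its own tied pendant variable. The resulting planar graph is a minor of a grid of polynomial size, and the minor can be found in polynomial time [18].

Enlarge this grid by a factor $K+2$, and assign weights and data as follows.

- Tie the pixels on the lines that represent one variable.
- For each edge $pq$, give one connecting grid edge the weight $K^2w_{pq}$.
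- Realize each data term by a $K\times K$ block of pixels with that data term. Place the block in the cell to the northeast of a grid node of its variable, and tie it to the variable.
- Give all other edges weight zero, and all other pixels one fixed member of $\mathcal F$.

Isolated pixels contribute a known constant. The lines contain $K$ times polynomially many pixels. So the minimum is $K^2$ times the original minimum, plus a known constant, plus an error of $K$ times a polynomial. A polynomially large $K$ determines the original minimum. This completes the proof of Theorem 1. ∎

## 7 Analysis of the condition for Chan-Vese data terms

For gray images, fix an integer $\beta\ge1$ and distinct rational constants $c_a\in[0,L]$. The data terms are

$$f_I(a)=|c_a-I|^\beta,\qquad I\in[0,L]\cap\mathbb Q. \tag{15}$$

They satisfy (A). We call a model *exactly solvable* if it satisfies the conditions of Theorem 1. Every other model is NP-hard in the sense of that theorem.

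**Lemma 6** *If the data terms (15) are $h$-submodular, then each label has at most two ascending and two descending edges.*

*Proof* Let $za$ and $zb$ be distinct ascending edges. Then $z$ is the least element of $[a,b]$. Take $I=c_a$ in (6). By (9), $a\vee_\lambda b\ne a$ on a set of positive measure, so $f_I(z)<f_I(b)$. Thus $|c_z-c_a|<|c_b-c_a|$, and by symmetry $|c_z-c_b|<|c_b-c_a|$.

So $c_z$ lies strictly between $c_a$ and $c_b$. This cannot hold for all pairs among three neighbors. The same argument applies to descending edges. ∎

The model of Vese and Chan with $m$ level set functions has $X=\{0,1\}^m$ with the Hamming metric.

**Proposition 2** *Under (A), this model is exactly solvable if and only if all data terms become submodular after one common exchange of 0 and 1 in some of the coordinates. In particular:*

*(i) For (15) and $m=2$, it is exactly solvable if and only if the two middle constants occupy a diagonal and (1) holds for all $I\in[0,L]$, with the constants numbered increasingly.*

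*(ii) For (15) and $m\ge3$, it is NP-hard for every choice and arrangement of the constants.*

*(iii) For $k$ channels, with $f_I(a)=|c_a-I|^2$ and all $I\in\mathbb Q^k$ allowed, some choice of distinct constants is exactly solvable if and only if $m\le2k$.*

*Proof* Up to a constant, the heights on the cube are the functions $\sum_j\pm\phi^j$. For these, (6) is ordinary submodularity. Statement (i) follows from this and the proof of Lemma 6. The lowest vertex has $m$ ascending edges, which gives (ii).

In (iii), the difference of the two sides of (13) is affine in $I$. It has one sign for all $I$ only if $c_p+c_q=c_a+c_b$, and then it equals $2\langle c_a-c_p,c_b-c_p\rangle$. So the condition says that $c=c_0+\sum_j\phi^jv_j$, with nonzero vectors $v_j$ whose pairwise inner products are nonpositive.

It is classical that $\mathbb R^k$ contains at most $2k$ such vectors. The vectors $2e_i$ and $-e_i$ attain this bound and give distinct constants. ∎

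The deviation from the Potts model is measured by the *overcounting factor* $D$, the ratio of the largest to the smallest positive value of $d$. Linearly ordered labels have $D\ge n-1$. The cube has $D=\log_2n$, but is NP-hard for $n\ge8$. Bae and Tai showed that (1) always holds for large $\beta$ [2, Proposition 4]. The next result extends this phenomenon to any number of regions.

**Proposition 3** *Let $n\ge2$ constants in $[0,L]$ have smallest gap $\delta>0$. If $(1+\delta/L)^\beta\ge1+\log_2n$, then there is a metric with $D\le2\log_2n$ for which (15) is exactly solvable. Conversely, for every $\beta$ and all constants, an exactly solvable model with data (15) has $D\ge\log_3(n/2)$.*

*Proof* Arrange the constants in a balanced binary search tree. Let $d$ be its path metric with unit edges, and let $h$ be the depth, which is at most $\log_2n$.

For incomparable $a,b$, the least element $w$ of $[a,b]$ is their last common ancestor, and $c_w$ lies between $c_a$ and $c_b$. We must check (7). Given $I$, name the pair so that $c_w$ lies between $c_a$ and $I$. Then

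$$f_I(a)\ge(1+\delta/L)^\beta f_I(w)\ge\big(1+d(a,w)\big)f_I(w)\ge\frac{d(a,b)}{d(w,b)}f_I(w),$$

and (7) follows.

For the converse, any two labels are joined by a path of at most $D$ edges. By Lemma 6 every label has degree at most four. Hence $n\le2\cdot3^D-1$. ∎

## 8 Non-metric and higher order terms

Lemma 5 applies equally to the product spaces $X^r$. It therefore also classifies models with additional terms, such as clique potentials. Call $g:X^2\to\mathbb Q$ a *smoothness term* if $g(a,a)=0$ and $g(a,b)>0$ for $a\ne b$.

**Theorem 3** *Let $\Gamma$ be a finite set of rational cost functions of any arities on $X$. Assume that its unary members satisfy (A) and that it contains a smoothness term $g$. Let $d$ be the shortest path metric for the lengths $g(a,b)+g(b,a)$.*

*If $d$ is modular and has a height for which every member of $\Gamma$ is $h$-submodular, then sums of members of $\Gamma$ can be minimized in polynomial time. Otherwise this problem is NP-hard on general hypergraphs.*

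*Proof* Under the condition, Lemma 3 excludes alternative 1 in Section 4.3. Alternative 2 implies that the basic linear programming relaxation solves the problem [14].

For the converse, $d$ is obtained by minimizing over a path of $n-1$ copies of the symmetrized $g$. So we may add $d$ to $\Gamma$.

For $r=1$ and each arity $r$ in $\Gamma$, let $\mathcal K_r$ be generated by the $r$-ary members and the distance functions on $X^r$. Define exposed pairs in $X^r$ using $\mathcal K_r$. Call two ordered exposed pairs coupled if some coordinate of the first and some coordinate of the second satisfy (8).

If there is frustration, the path construction of Section 6.2 proves NP-hardness, with a tuple of variables in place of each $z_i$.

Otherwise, the proof of Lemma 4 gives modularity, an orientation of all exposed pairs, and a height. An exposed pair $a\to b$ in $X^r$ is coupled to every forward edge on a geodesic from $a_i$ to $b_i$. Thus $a_i\preceq b_i$ for every $i$, and the pair is comparable. By (E), the members of $\mathcal K_r$ satisfy (C). Lemma 5 shows that they are $h$-submodular. ∎

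## 9 Conclusions

The four-region condition (1) is a special case of the inequality (6). Under assumption (A), this inequality and modularity of the boundary weights decide exact solvability for any number of regions. A model satisfying the condition has exact discrete and continuous convex formulations. Every other model is NP-hard on weighted planar grids.

The negative results use the freedom to choose the edge weights, or the domain and the scale of the data. They do not decide what happens for uniform weights on a full rectangle. The region constants are fixed throughout. Finally, the rounding map of Proposition 1 comes from an existence theorem, and a closed formula for it would be useful in computations.
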